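# Excitable elements near threshold: collective dynamics programmed by the degree distribution and limited by noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse, without any closure, the mean-field equation for identical noisy active rotators that are coupled attractively through a dense uncorrelated random network. Suppose that the elements are excitable and close to threshold, and that the coupling exceeds an explicit bound. We prove that the degree distribution alone can then impose any prescribed dynamics. Given a flow on a closed manifold, an accuracy, and a sufficiently small noise intensity $D$, we construct a degree distribution for which a locally attracting invariant manifold carries $\lfloor D^{-1}|\log D|^{-3}\rfloor$ copies of that flow. This holds up to the given $C^1$ error, a change of time scale and additional rigid rotations. Conversely, no degree distribution supports a compact invariant manifold of dimension above $C_\varepsilon D^{-1-\varepsilon}$. In this parameter range, the largest number of positive Lyapunov exponents that the network can produce on an attracting manifold is therefore $D^{-1+o(1)}$.

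## 1 Introduction

An excitable element stays at rest until a strong enough kick sends it through a spike. Neurons, heart cells and certain lasers are of this kind. When many such elements are coupled and exposed to noise, the population can behave quite differently from its members [1]. A basic question is how much of this behaviour is decided by the wiring.

The simplest setting for the question is the active rotator model of Shinomoto and Kuramoto [2]. Under all-to-all coupling it shows rest, synchronous firing and asynchronous firing, and a Gaussian closure reproduces these regimes with two variables [3,4]. Sonnenschein, Zaks, Neiman and Schimansky-Geier [5] extended the closure to random networks. For networks with one or two degrees, they found that changing the degree distribution at fixed noise and threshold moves the saddle-node and Hopf bifurcations, and so switches between these regimes.

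Other collective effects have been obtained by changing the interaction or the element. Repulsive links can trigger global firing [6]. Chaos has been observed numerically with phase lags [7] and with non-uniform pulse coupling [8]. The closest rigorous result is due to Giacomin, Pakdaman, Pellegrin and Poquet [9]. They reduce the globally coupled model, for strong coupling and noise, to a flow on a circle, and obtain any generic circle flow by redesigning the single element.

Here we keep the element and the coupling of [5] and ask how far control by the degree distribution extends. The setting looks restrictive: the elements are identical, none fires on its own without noise, and all feel one common complex field. We show that for thresholds in an interval $1<a<a_*$, sufficient coupling and weak noise, every finite-dimensional dynamics nevertheless occurs, approximately and together with additional rotations (Theorem 1). It appears as a small, slow modulation of a self-sustained firing state. Noise limits how many degrees of freedom can be controlled in this way, and we determine the exponent of that limit (Theorem 2).

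Several ideas come from earlier work. Realization of vector fields goes back to Poláčik [10]. Vakulenko developed it for neural networks and coupled oscillators [11], and Kozlov and Vakulenko for Lotka–Volterra systems [12]; Lemma 6 is a variant of their constructions. Hoppensteadt and Izhikevich [13] used combination frequencies to create effective connections through a common medium. Our firing state is stabilized by Landau damping [14]. The noise-free calculations use the Möbius structure behind the Ott–Antonsen ansatz [15,16], and the upper bound uses volume contraction [17].

Section 2 defines the model, and Section 3 gives the mean-field equation and its response functions. Section 4 computes the response at weak noise. The theorems are stated and proved in Section 5.

## 2 Model

The phases of $N$ active rotators obey

$$\dot\phi_i=1-a\sin\phi_i+\frac{\kappa}{N}\sum_{j=1}^N A_{ij}\sin(\phi_j-\phi_i)+\sqrt{2D}\,\dot W_i, \tag{1}$$

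where the $W_i$ are independent Brownian motions and $\kappa,D>0$. The matrix $A_{ij}\in\{0,1\}$ is symmetric. For $a>1$ an isolated element is excitable.

We describe the network by the distribution $P$ of the connectivity fraction $\alpha$, which is the degree divided by $N$. Call $P$ *admissible* if it has finite support in $(0,1]$ and $\alpha\alpha'\le\langle\alpha\rangle$ for all $\alpha,\alpha'$ in its support. A fraction $P(\alpha)$ of the nodes receives the label $\alpha$. Nodes with labels $\alpha,\alpha'$ are joined independently with probability $\alpha\alpha'/\langle\alpha\rangle$, so that a node with label $\alpha$ has degree $\alpha N+o(N)$.

## 3 Mean-field theory

On bounded time intervals, the limit $N\to\infty$ of (1) is a nonlinear Fokker–Planck equation [5,18]. Put $q=\kappa\alpha$, and let $Q$ be the distribution of $q$ under the weights $\alpha P(\alpha)/\langle\alpha\rangle$. Nodes with the same $q$ form a *class*. In each class the moments $\rho_n=\mathbb E\,e^{in\phi}$, with $\rho_0=1$, satisfy

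$$\dot\rho_n=n(i-Dn)\rho_n+\frac n2\big(H\rho_{n-1}-\bar H\rho_{n+1}\big),\qquad H=a+qZ,\qquad Z=\int\rho_1\,dQ. \tag{2}$$

This is the hierarchy of [5] before closure. All our results concern (2).

Two normalizations are free. A rotation of all phases replaces $a$ by any complex number of the same modulus. Also, $Q$ may have any total mass $|Q|$, since multiplying $q$ by $|Q|$ and dividing $Q$ by $|Q|$ leaves $H$ unchanged.

Encode a class by $f(z)=\sum_{n\ge1}\rho_nz^n/n$, regarded modulo constants. Then (2) becomes

$$\dot f=(L_H-DT)f+\tfrac12Hz, \tag{3}$$

where

$$T=(z\partial_z)^2,\qquad L_H=iz\partial_z+W(H,\bar H),\qquad W(u,u^*)=\tfrac12(uz^2-u^*)\partial_z .$$

We use the Dirichlet space $\mathcal H$ of the unit disc and the form domain $V$ of $T$:

$$\|f\|^2=\sum|\rho_n|^2/n,\qquad \|f\|_V^2=\langle Tf,f\rangle=\sum n|\rho_n|^2 .$$

The dual of $V$ is denoted by $V'$. We have $\rho_1=\langle f,z\rangle$, and $W$ is bounded from $V$ to $\mathcal H$. For finitely many classes, (3) is thus a semilinear parabolic system on a product of copies of $V$, with quadratic nonlinearity.

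By (2), $\operatorname{Re}\langle L_Hf,f\rangle=0$. Two solutions driven by the same $H(t)$ therefore approach each other in $\mathcal H$ at rate at least $D$. Hence a solution that is bounded for all real times is determined by the past of $Z$. It consists of probability distributions, because it is the limit of solutions with the same $H(t)$ started from the uniform distribution in the distant past.

For constant $H$ put $R(\lambda)=(\lambda+DT-L_H)^{-1}$. The Lax–Milgram lemma gives

$$\|R(\lambda)\|_{V'\to V}\le 2/D\qquad(\operatorname{Re}\lambda\ge-D/2), \tag{4}$$

and the same holds for the adjoint. The steady state of the class is $f_H=\frac12HR(0)z$.

We complexify a perturbation $(\delta Z,\overline{\delta Z})$ to $\mathbf u=(u,u^*)\in\mathbb C^2$, with conjugate $\bar{\mathbf u}=(\overline{u^*},\bar u)$. Let $S\mathbf u=\frac12uz+W(\mathbf u)f_H$. The linear response $\chi$ and the quadratic response $\beta$ of a class take values in $\mathbb C^2$. Their first components are

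$$\begin{aligned}
[\chi(\lambda)\mathbf u]_1&=\langle R(\lambda)S\mathbf u,z\rangle,\\
[\beta(\lambda_1,\lambda_2)(\mathbf u_1,\mathbf u_2)]_1&=\big\langle W(\mathbf u_1)R(\lambda_2)S\mathbf u_2+W(\mathbf u_2)R(\lambda_1)S\mathbf u_1,\;R(\lambda_1+\lambda_2)^*z\big\rangle .
\end{aligned}\tag{5}$$

The second components are obtained by conjugating all arguments and the result. At a steady state of the network, define

$$F=\int q\chi\,dQ,\qquad B=\int q^2\beta\,dQ,\qquad \Delta(\lambda)=\det(1-F(\lambda)).$$

The deviation $g$ of all classes from that steady state obeys

$$\dot g=\mathcal Ag+\mathcal S\mathbf u+\mathcal W(\mathbf u)g,\qquad \mathbf u=\mathcal Cg. \tag{6}$$

Here $\mathcal A,\mathcal S,\mathcal W$ act classwise as $L_H-DT$, $qS$, $qW$, and $\mathcal C$ reads off $\delta Z$. Thus $F=\mathcal C(\lambda-\mathcal A)^{-1}\mathcal S$. By the Weinstein–Aronszajn formula [19], the spectrum of the linearization in $\operatorname{Re}\lambda>-D$ consists of the zeros of $\Delta$, counted with algebraic multiplicity.

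## 4 Weak-noise approximation

In this section $H$ stays in a compact subset of the unit disc, so that the noise-free element rotates. Put

$$\Omega=\sqrt{1-|H|^2},\qquad \rho=\frac{iH}{1+\Omega},\qquad \psi(z)=\frac{z-\bar\rho}{1-\rho z},\qquad \mathbf c=\tfrac12(1,-\rho^2).$$

By conformal invariance, the powers $\psi^n$, $n\ge1$, form an orthogonal basis of $\mathcal H$, with $\|\psi^n\|^2=n$. Let $\Pi_n$ be the corresponding projections. Direct calculation gives

$$L_H\psi=i\Omega\psi,\qquad z\partial_z\psi=\frac{(\psi+\bar\rho)(1+\rho\psi)}{1-|\rho|^2},\qquad W(\mathbf u)\psi=\frac{u(\psi+\bar\rho)^2-u^*(1+\rho\psi)^2}{2(1-|\rho|^2)}, \tag{7}$$

and $\langle\psi^n,z\rangle=n(1-|\rho|^2)(-\bar\rho)^{n-1}$. It follows that $L_H\psi^n=in\Omega\psi^n$, that $\Pi_mT\Pi_n=0$ for $|m-n|>2$, and that

$$\Pi_nT\Pi_n=n^2\gamma\,\Pi_n,\qquad \gamma=\frac{3-\Omega^2}{2\Omega^2}\ge1 .$$

A subscript $0$ will indicate $D=0$. In that case the steady state is $f_0=-\log(1-\rho z)$, and $S_0\mathbf u=(\mathbf c\mathbf u)\psi/(1-|\rho|^2)$. Inserting (7) into (5) gives

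$$\zeta_j:=[\chi_0(\lambda_j)\mathbf u_j]_1=\frac{u_j-\rho^2u_j^*}{2(\lambda_j-i\Omega)},\qquad
[\beta_0]_1=-\frac{\bar H\zeta_1\zeta_2+\rho(u_1^*\zeta_2+u_2^*\zeta_1)}{\lambda_1+\lambda_2-i\Omega}. \tag{8}$$

These are the response functions of the Ott–Antonsen equation $\dot\rho=i\rho+\frac12(H-\bar H\rho^2)$.

Consider a limit $D\to0$ in which $H$ and $\lambda$ converge. We call it *nonresonant* if the limit of $\lambda$ differs from every $in\Omega$, $n\ge1$. We call it *$n$-resonant* if $(\lambda-in\Omega)/D$ tends to a finite number $\ell$.

**Lemma 1.** *Let $\operatorname{Re}\lambda\ge-D/2$ and $d_n=D+|\lambda-in\Omega|$.*

*(a) In $V$ we have $f_H=f_0+O(D)$ and*

$$R(\lambda)S\mathbf u=\frac{S_0\mathbf u}{\lambda-i\Omega+D\gamma}+O\Big(D+\sum_{n\le3}\frac D{d_n}\Big)|\mathbf u| .$$

*In particular, $\|R(\lambda)S\|\le C(1+1/d_1)$.*

*(b) $\|R(\lambda)^*z\|_V\le C/\min_nd_n$.*

*(c) As an operator from $V'$ to $V$, $DR$ converges strongly to $0$ in a nonresonant limit, and to $\Pi_n/(\ell+n^2\gamma)$ in an $n$-resonant one. The adjoints converge likewise.*

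*(d) In a nonresonant limit, $RS$ and $R^*z$ converge in $V$ to their noise-free values. In an $n$-resonant limit with $n\ge2$, $RS$ still converges in $V$.*

*Proof.* Let $T'=T-\sum n^2\gamma\Pi_n$ and $\tilde R=\sum\Pi_n/(\lambda-in\Omega+Dn^2\gamma)$. The $n$-th denominator has modulus at least $d_n/3$. On polynomials in $\psi$,

$$R=\tilde R-D\tilde RT'\tilde R+D^2RT'\tilde RT'\tilde R .$$

The vector $\tilde RT'\tilde R\psi^n$ is a combination of the $\psi^m$ with $0<|m-n|\le2$, with coefficients $O(1/(d_md_n))$. Since $d_m+d_n\ge\Omega$, the bound (4) gives, for fixed $n$,

$$R\psi^n=\frac{\psi^n}{\lambda-in\Omega+Dn^2\gamma}+O\Big(\sum_{m\le n+2}\frac D{d_m}\Big)\quad\text{in }V. \tag{9}$$

The same argument applies to $R^*$. Polynomials in $\psi$ are dense in $V'$, so (4) and (9) prove (c).

Next use the identity $R=R_0-DRTR_0$. We have $f_H-f_0=-DR(0)Tf_0$, and $Tf_0$ is a quadratic polynomial in $\psi$. Two applications of the identity give $f_H=f_0-DR_0(0)Tf_0+O(D^2)$ in $V$. Hence $S=S_0+DS_1+O(D^2)$ in $\mathcal H$, where $S_1\mathbf u$ is a cubic polynomial in $\psi$. Now (9) gives (a).

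The expansion of $z$ in powers of $\psi$ converges geometrically, while $\|\psi^n\|_V^2=n^3\gamma$. So $\|R_0^*z\|_V\le C/\min_n|\lambda-in\Omega|$. The formula $R^*z=R_0^*z-DR^*TR_0^*z$ and (4) prove (b). The same formula and (c) prove the claim about $R^*z$ in (d). The claims about $RS$ follow from (c) and

$$RS=R_0S_0+DR\,\big(S_1-TR_0S_0+O(D)\big),\qquad R_0S_0:=S_0/(\lambda-i\Omega).\qquad\square$$

## 5 Results: control by structure and limitation by noise

On products of manifolds we use the maximum norm over the factors.

**Theorem 1.** *There is $a_*>1$ with the following property. Let $1<a<a_*$ and $\kappa\ge54\sqrt{a^2-1}$. Let $X$ be a smooth vector field on a closed manifold $M$, and let $\delta>0$. For every sufficiently small $D>0$ and every integer $1\le J\le D^{-1}|\log D|^{-3}$, there is an admissible degree distribution with $\max\alpha\le9\min\alpha$ for which (2) has an asymptotically stable invariant $C^1$ manifold. This manifold is diffeomorphic to the product of $M^J$ and a torus, and the motion on it is*

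$$\dot\xi_k=c\,\big(X(\xi_k)+E_k(\xi,\theta)\big)\quad(k=1,\dots,J),\qquad \dot\theta=\omega+c\,E_0(\xi,\theta), \tag{10}$$

*where $c>0$ and $\omega$ are constant and $\|E\|_{C^1}<\delta$.*

**Theorem 2.** *For all $a,\kappa,\varepsilon>0$ there is $C$ such that, for every $0<D\le1$ and every admissible degree distribution, each compact invariant $C^1$ manifold of (2) has dimension at most $CD^{-1-\varepsilon}$.*

**Corollary.** *Fix $a,\kappa$ as in Theorem 1. Let $J_{\max}(D)$ be the largest $J$ for which some admissible network has a compact attracting invariant $C^1$ manifold on which every orbit has at least $J$ positive Lyapunov exponents. Then $J_{\max}(D)=D^{-1+o(1)}$ as $D\to0$.*

*Proof of the corollary.* Let $X$ be the suspension of the cat map. In an adapted frame, the variational equation of (10) with $E=0$ is constant and diagonal. It has $J$ equal positive entries, and the others are nonpositive. For small $\delta$, independent of $J$, the cone in which these $J$ components dominate is therefore invariant and uniformly expanded. Theorem 1 gives the lower bound, and Theorem 2 gives the upper bound. $\square$

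To prove Theorem 1 we first build a stable state in which all elements fire. We then add small classes that place eigenvalues at will. The resulting amplitude equation is a Lotka–Volterra system with an essentially arbitrary matrix, and such systems can imitate $X$.

### 5.1 A self-sustained firing state

Put

$$\Omega_*=\tfrac43\sqrt{a^2-1},\qquad h=\sqrt{1-\Omega_*^2},\qquad b=\tfrac54\Omega_*,\qquad \nu=\Omega_*/100 .$$

Since $h^2+b^2=a^2$, we may replace $a$ by $h-ib$. We look for a steady state with $Z=i$. The class $q=b+s$ then has

$$H=h+is,\qquad s^2+\Omega^2=\Omega_*^2 .$$

Only classes with $|s|<\Omega_*$ will be used. Each frequency $\Omega$ occurs on two *branches*, $s>0$ and $s<0$. For $j=1,2$, let $\mathbf c_j,\gamma_j$ be the values of $\mathbf c,\gamma$ at the point with $s>0$ and $\Omega=j\nu$. Let $\mathbf v=(1,0)^{\mathsf T}$.

**Lemma 2.** *For $a>1$ close enough to $1$ there is a positive measure $Q_0$ of mass less than $2$, with a smooth density supported in $\Omega_*/25\le\Omega\le9\Omega_*/10$, such that $F_0=\int q\chi_0\,dQ_0$ has the following properties.*

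*(i) $\int\rho\,dQ_0=i$, and the contributions of the two branches to this integral are linearly independent over $\mathbb R$.*

*(ii) $\Delta_0=\det(1-F_0)$ is bounded away from zero on $\operatorname{Re}\lambda\ge0$.*

*(iii) For $j=1,2$ define*

$$\mathbf e_j=(1-F_0(ij\nu))^{-1}\mathbf v,\qquad \mathbf l_j=\mathbf c_j(1-F_0(ij\nu))^{-1},\qquad \tau_j=\mathbf c_j\mathbf e_j=\mathbf l_j\mathbf v .$$

*Then $\operatorname{Re}\tau_j>0$, and both components of $\mathbf e_j$ are nonzero.*

*Proof.* Let $m$ be a smooth even probability density that is positive exactly on the band $1/25<|\omega|<9/10$. Put

$$\Gamma(\lambda)=\frac54\int\frac{m(\omega)\,d\omega}{\lambda-i\omega}.$$

This function is bounded and smooth up to the imaginary axis. Its real part is positive in the open right half-plane and equals $\frac54\pi m(\omega)$ at $i\omega$.

If $m$ is replaced by two equal atoms at $\pm1/5$, then outside the band

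$$|\Gamma(i\omega)|=\frac{5|\omega|}{4|\omega^2-1/25|}<\frac32 .$$

Take for $m$ two narrow bumps at $\pm1/5$, mixed with a small multiple of a fixed smooth density positive on the band. Then $|\Gamma(i\omega)|<\pi/2$ outside the band.

Consequently $\tanh\Gamma$ has no pole in the closed right half-plane. Its real part at $i\omega$ can be written as $\frac54\pi g(\omega)$, where $g$ is smooth, even and positive exactly on the band. A holomorphic function that vanishes at infinity is determined by its real part on the boundary, so

$$\tanh\Gamma=\Phi_++\Phi_-,\qquad \Phi_\pm(\lambda)=\frac54\int_0^\infty\frac{g(\omega)\,d\omega}{\lambda\mp i\omega}.$$

Comparison at infinity gives $\int_{\mathbb R}g=1$. Because $\Gamma$ is bounded, $1-\tanh\Gamma$ is bounded away from zero.

On each branch let $Q_0=c_a\,g(\omega)\,d\omega$, where $\Omega=\Omega_*\omega$. Since $\rho=(ih-s)/(1+\Omega)$, the two branches contribute equal positive imaginary parts and opposite nonzero real parts to $\int\rho\,dQ_0$. So (i) holds for a suitable $c_a$, and $|Q_0|=c_a\to1$ as $a\to1$.

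In this limit $\rho\to i$, and the average of $q/\Omega_*$ over the two branches is $5/4$. By (8), the entries of $F_0(\Omega_*\lambda)$ are Cauchy integrals of compactly supported densities that converge in $C^1$. Uniformly on $\operatorname{Re}\lambda\ge0$ we obtain

$$F_0(\Omega_*\lambda)\to\begin{pmatrix}\Phi_+&\Phi_+\\ \Phi_-&\Phi_-\end{pmatrix},\qquad \Delta_0(\Omega_*\lambda)\to1-\tanh\Gamma(\lambda).$$

This proves (ii). At $\lambda=ij/100$, both $\Phi_\pm$ are purely imaginary and nonzero, and

$$\mathbf e_j\to\frac{(1-\Phi_-,\ \Phi_-)^{\mathsf T}}{1-\Phi_+-\Phi_-},\qquad \tau_j\to\frac1{2(1-\Phi_+-\Phi_-)} .$$

This proves (iii). $\square$

Lemma 2 defines $a_*$. From now on $a\in(1,a_*)$ is fixed.

### 5.2 Placing the eigenvalues

The next lemma is a form of the Hermite–Biehler theorem.

**Lemma 3.** *Let $\operatorname{Re}\tau>0$, $\gamma>0$ and $n\ge1$. For $(w,\sigma)\in\mathbb R^{2n}$ define a monic polynomial $p$ of degree $n$ by*

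$$1-\tau\varphi(\ell)=\frac{p(\ell)}{\prod_m(\ell+\gamma-i\sigma_m)},\qquad \varphi(\ell)=\sum_{m=1}^n\frac{w_m}{\ell+\gamma-i\sigma_m}.$$

*There is a point with all $w_m>0$ at which $p=\ell^n$ and the map $(w,\sigma)\mapsto p$ is a local diffeomorphism.*

*Proof.* For $p$ near $\ell^n$, let $p^\#$ be the monic polynomial whose zeros are those of $p$ reflected in the line $\operatorname{Re}\ell=-\gamma$. Then $\Theta=p/p^\#$ is a Blaschke product of degree $n$ for the half-plane to the right of this line, and $\Theta(\infty)=1$. Set

$$\varphi=\frac{1-\Theta}{\tau+\bar\tau\Theta},\qquad\text{so that}\qquad \operatorname{Re}\varphi=\frac{(1-|\Theta|^2)\operatorname{Re}\tau}{|\tau+\bar\tau\Theta|^2}.$$

This function vanishes at infinity and has positive real part in the half-plane. Its poles are the $n$ simple solutions of $\Theta=-\tau/\bar\tau\neq1$, which lie on the line. It therefore has the required form, with $w_m>0$. The function $1-\tau\varphi=2\Theta\operatorname{Re}\tau/(\tau+\bar\tau\Theta)$ has the zeros of $p$. We have constructed a smooth right inverse between spaces of equal dimension. $\square$

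Fix positive integers $N_1,N_2$ and write $\Lambda=|\log D|$. Choose rationally independent numbers

$$\nu_k\in\big[\nu+2kD\Lambda^2,\ \nu+(2k+1)D\Lambda^2\big],\qquad k=1,\dots,J.$$

All limits $D\to0$ below are uniform in $k$ and in $J\le D^{-1}\Lambda^{-3}$. We have

$$\nu_k\to\nu,\qquad JD\to0,\qquad \sum_{k'\ne k}\frac D{|\nu_k-\nu_{k'}|}=O(1/\Lambda). \tag{11}$$

The measure $Q$ will have two parts.

*The clusters.* For $j=1,2$ and each $k$, the cluster $(j,k)$ consists of $N_j$ classes with $s>0$, frequencies $\Omega=j\nu_k+D\sigma_m$ and masses $Dw_m/q$. Each cluster has its own parameters $(w,\sigma)$. They range over a small fixed ball around the point given by Lemma 3 for $(\tau_j,\gamma_j,N_j)$.

*The background.* For fixed $D$, the steady state and the responses are Lipschitz in $q$, uniformly in the spectral variables, by (4). Replace each branch of $Q_0$ by a finitely supported measure on the same set, so fine that its contributions to $Z$, $F$ and $B$ change by at most $D$. Then multiply the branches by factors $1+t_\pm$ chosen so that $\int\langle f_H,z\rangle\,dQ=i$. By Lemmas 1(a) and 2(i), these factors exist and tend to $1$, in $C^1$ as functions of the cluster parameters.

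Thus $Z=i$ is an exact steady state for all parameter values.

**Lemma 4.** *For small $D$, the cluster parameters can be chosen as smooth functions of monic polynomials $p_{jk}$ near $\ell^{N_j}$, so that the following holds. The zeros of $\Delta$ in the disc $|\lambda-ij\nu_k|<D/4$ are the points $ij\nu_k+D\ell$ with $p_{jk}(\ell)=0$. Outside these discs and their conjugates, $\Delta$ has no zero with $\operatorname{Re}\lambda\ge0$.*

*At the* base point, *where every $p_{jk}=\ell^{N_j}$, the matrix $1-F(ij\nu_k)$ has rank one. It has right and left null vectors $\mathbf e_{jk}\to\mathbf e_j$ and $\mathbf l_{jk}\to\mathbf l_j$.*

*Proof.* We first show that the background contributes $F_0+o(1)$ to $F$, uniformly on $\operatorname{Re}\lambda\ge0$. The error in Lemma 1(a) has integral $O(D\Lambda)$ against $Q_0$. Up to conjugation, the main terms have the form

$$\int\frac{G(\Omega)\,d\Omega}{\lambda-i\Omega+D\gamma(\Omega)}=-\int\Big(\frac{G}{D\gamma'-i}\Big)'\log(\lambda-i\Omega+D\gamma)\,d\Omega ,$$

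with $G$ smooth and compactly supported. The logarithm converges in $L^1(d\Omega)$, uniformly for bounded $\lambda$. For large $\lambda$ the convergence is immediate from the left side. The background has $\Omega\ge4\nu$, so within distance $O(D)$ of $ij\nu_k$ its contribution also converges for $\operatorname{Re}\lambda\ge-D/2$.

For a cluster class, the derivatives of $H$ with respect to $\sigma_m$ are $O(D)$. By (4), $R\,\partial_\sigma L_H$ is bounded on $V$, and by Lemma 1(a),

$$\partial_\sigma f_H=R(0)S(\partial_\sigma H,\partial_\sigma\bar H)=O(D).$$

Differentiating $RS$ once and twice now shows that both derivatives obey the same bound $C(1+1/d_1)$ as $RS$ itself.

Given $\lambda$, single out the cluster whose centre $j\nu_k$ is closest to $|\operatorname{Im}\lambda|$. By (11), all other clusters together contribute $O(1/\Lambda)$ to $F$. They contribute the same amount to the sum of the moduli of its parameter derivatives. For bounded $\ell$ with $\operatorname{Re}\ell\ge-1/2$, Lemma 1(a) therefore gives

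$$F(ij\nu_k+D\ell)\to F_0(ij\nu)+\varphi(\ell)\,\mathbf v\mathbf c_j,\qquad
\Delta(ij\nu_k+D\ell)\to\Delta_0(ij\nu)\big(1-\tau_j\varphi(\ell)\big), \tag{12}$$

where $\varphi$ is formed from the parameters of the cluster $(j,k)$. The contribution of this cluster has bounded second derivatives, so the convergence is $C^1$ in the parameters, for the maximum norm.

If $\operatorname{Re}\lambda\ge0$ and $\lambda$ is at distance at least $KD$ from all $\pm ij\nu_k$, then $F-F_0=O(1/K)+o(1)$. By Lemma 2(ii), $\Delta(\lambda)\neq0$ there when $K$ is large. In the remaining regions, (12) and Rouché's theorem give exactly $N_j$ zeros with $|\ell|<1/4$, and no others with $\operatorname{Re}\ell\ge0$.

The power sums of these zeros are contour integrals of $\ell^n\partial_\ell\Delta/\Delta$. Hence the map from all cluster parameters to the polynomials $p_{jk}$ is $C^1$-close to a product of the maps in Lemma 3. The inverse function theorem in the maximum norm applies with constants independent of $J$. It also shows that the base-point parameters converge to those of Lemma 3.

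At the base point, (12) gives $1-F(ij\nu_k)\to1-F_0(ij\nu)-\mathbf v\mathbf c_j/\tau_j$. This limit has rank one, with null vectors $\mathbf e_j$ and $\mathbf l_j$. $\square$

### 5.3 The quadratic interaction

**Lemma 5.** *After a small change of $Q_0$ that preserves Lemma 2, the numbers*

$$K_k=\mathbf l_{2k}B(i\nu_k,i\nu_k)(\mathbf e_{1k},\mathbf e_{1k}),\qquad K_k'=\mathbf l_{1k}B(2i\nu_k,-i\nu_k)(\mathbf e_{2k},\bar{\mathbf e}_{1k})$$

*are nonzero at the base point, for all small $D$ and all $k$.*

*Proof.* Each term of (5) has one factor $RS$ and one factor $R^*z$. For the background, both are nonresonant and hence bounded.

Consider $K_k$. The cluster $(2,k)$ has mass $O(D)$ and at most one resonant factor, so it contributes $O(1)$. By Lemma 1(a,b), the clusters with $k'\ne k$ contribute at most $C\sum_{k'\ne k}D|\nu_k-\nu_{k'}|^{-2}=o(1/D)$. For the cluster $(1,k)$, the second component of $\beta$ is nonresonant, while both factors of the first are resonant. Lemma 1(c) and (7) give

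$$DK_k\to-\frac{2q\bar\rho\,\tau_1^2\tau_2}{1-|\rho|^2}\sum_m\frac{w_m}{(\gamma_1-i\sigma_m)(2\gamma_1-i\sigma_m)},$$

with $q,\rho$ evaluated at $\Omega=\nu$. The sum equals $(\varphi(0)-\varphi(\gamma_1))/\gamma_1$. It is nonzero because $\ell=0$ is the only zero of $1-\tau_1\varphi$.

Now consider $K_k'$. For the clusters $(1,k)$ and $(2,k)$, at most one factor in each term is $1$-resonant. The other factor is nonresonant, or it is $R(2i\nu_k)S$ in a $2$-resonant limit. By Lemma 1(c,d), the contribution of these two clusters converges. Its limit $K_*$ depends on $Q_0$ only through $F_0(i\nu)$ and $F_0(2i\nu)$. The same count, with Lemma 1(a,b), bounds the contribution of each other cluster by $CD/|\nu_k-\nu_{k'}|$. By (11),

$$K_k'\to K_*+\int\Xi\,dQ_0,\qquad \Xi=q^2\,\mathbf l_1\beta_0(2i\nu,-i\nu)(\mathbf e_2,\bar{\mathbf e}_1). \tag{13}$$

It remains to show that $\int\Xi\,dQ_0$ can be changed while $\int\rho\,dQ_0$, $F_0(i\nu)$ and $F_0(2i\nu)$ are kept fixed. Take an interval of the branch $s>0$ on which the density of $Q_0$ is positive. A smooth real perturbation with these properties exists there unless $\Xi$ is a complex linear combination of $\rho$, $\bar\rho$ and the entries of $q\chi_0(\pm i\nu)$ and $q\chi_0(\pm2i\nu)$.

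All these functions are rational on the irreducible complex conic $s^2+\Omega^2=\Omega_*^2$, where we read $\bar H=h-is$ and $\bar\rho=-i(1-\Omega)/H$. A linear relation on the interval would extend to the whole conic. At the point $s=-ih$, $\Omega=-1$, the function $\rho$ has a pole, $\bar\rho$ is finite, $q\ne0$ and $\bar H\rho\to2i$. By (8), the listed functions are $O(|\rho|^2)$ there. The second component of $\beta_0$ is bounded, whereas

$$[\beta_0]_1\sim\frac{u_1^*u_2^*}{2(\lambda_1+i)(\lambda_2+i)}\,\rho^3 .$$

By Lemma 2(iii), $\Xi$ grows like a nonzero multiple of $\rho^3$. So no such relation exists, and an arbitrarily small change of $Q_0$ makes the limit in (13) nonzero. $\square$

### 5.4 Lotka–Volterra systems

Call a compact invariant $C^1$ manifold *normally attracting* if, for some $0\le\mu<\mu'$, tangent vectors contract at exponential rate at most $\mu$ and normal vectors at rate at least $\mu'$. Under a $C^1$-small perturbation of a flow or map, such a manifold has a locally unique, $C^1$-close continuation, which is again normally attracting [20, Theorem 4.1].

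We say that a finite-dimensional system *realizes $J$ copies of $X$* if (10) holds on such a manifold, with $\|E\|_{C^1}<\delta$, in coordinates that extend smoothly to a neighbourhood. This property is $C^1$-open.

We need one uniformity statement. Suppose that a torus acts, preserves the system and the manifold, fixes $\xi$ and translates $\theta$. Then the permitted size of perturbations can be chosen so that it remains valid after adding *any* generator of the action, however large. Indeed, the perturbation is still $C^1$-small in the rotating frame. The time-one map is therefore close to the unperturbed one composed with an element of the torus. These compositions form a compact family, to which [20] applies uniformly. Local uniqueness makes the continued manifold invariant under the flow.

**Lemma 6.** *For every $X$ and $\delta$ there are $n$, a vector $r$ and an invertible matrix $G$ such that*

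$$\dot x_l=x_l\big(r_l+(Gx)_l\big),\qquad x\in(0,\infty)^n, \tag{14}$$

*realizes one copy of $X$.*

*Proof.* Embed $M$ in $\mathbb R^d$, and embed $M\times\mathbb T$ in $\mathbb C^{d+1}$ by $(\xi,\theta)\mapsto e^{i\theta}(1,\xi)$. Extend $(X,0)$, with strong contraction across this manifold, to a rotation-equivariant field $Y$ that vanishes near the origin.

On a large ball, consider the functions $\log(1+\pi(w))$, where $\pi$ is a small real linear form. Their closed span in $C^1$ contains all positive powers of linear forms, as one sees by differentiating in $\pi$ at $0$. It thus contains all polynomials without constant term. So we can choose

$$\Psi(w)=\sum_mb_m\log(1+\pi_m(w)),\qquad b_m\in\mathbb C^{d+1},$$

with $i\Psi$ as close to $Y$ in $C^1$ as we wish. Consider

$$\dot y=iw,\qquad \dot v_m=K\big(1+\pi_m(w)-e^{v_m}\big),\qquad w=y+\epsilon\sum_mb_mv_m. \tag{15}$$

For small $\epsilon$ and frozen $y$, the $v$-equations have an attracting hyperbolic equilibrium $v_m=\log(1+\pi_m(y))+O(\epsilon)$. Substituting it gives

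$$\dot y=iy+\epsilon\big(i\Psi(y)+O(\epsilon)\big).$$

In the time $\epsilon t$, this is $Y$ plus a fast rotation and a $C^1$-small error. By the uniformity statement, it realizes $X$.

Fix $\epsilon$. By Fenichel's theorem [21], for large $K$ the family of equilibria continues to a locally invariant manifold of (15). This manifold attracts at a rate of order $K$, and its vector field converges in $C^1$ to the one above. Hence (15) realizes $X$ for large $K$.

In the coordinates $(w,v)$, both $\dot w$ and $\dot v$ are affine functions of $w$ and the $e^{v_m}$. Multiply the right side for each real coordinate $w_l$ by $1+\epsilon'w_l$. For small $\epsilon'$ this preserves the realization. In the variables $1+\epsilon'w_l$ and $e^{v_m}$, the new system has the form (14). A last small perturbation makes $G$ invertible. $\square$

### 5.5 Proof of Theorem 1

Take $n,r,G$ from Lemma 6, and set $N_1=n+1$ and $N_2=n(n+1)$. Fix $D$ so small that Lemmas 4 and 5 hold, and fix $J$. Constants may now depend on $D$ and $J$. The product of $J$ copies of (14) realizes $J$ copies of $X$, and so does every sufficiently close system.

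*Choice of the spectrum.* Take rationally independent real numbers $y_I$, indexed by $I=(k,l)$ with $k\le J$ and $l\le n$. For small $\eta>0$ put $\nu_I=\nu_k+\eta y_I$. Using Lemma 4, place the zeros of $\Delta$ as follows:

- near $i\nu_k$, simple zeros at the $n$ points $i\nu_{(k,l)}$ and at $i\nu_k-\eta$;
- near $2i\nu_k$, for each $l\le m$, a double zero at $i\nu_{(k,l)}+i\nu_{(k,m)}-\eta^2\mu_{klm}$.

The numbers $\mu_{klm}=\mu_{kml}$ have positive real part and will be chosen below.

The only eigenvalues outside the open left half-plane are the simple ones $\pm i\nu_I$. For small $\eta$ they have no resonances of order at most four. The centre manifold theorem [22] gives a locally invariant manifold tangent to their eigenspace, with any prescribed finite smoothness in the state and the parameters. Small compact invariant sets that are asymptotically stable within it are asymptotically stable for (2). The normal form on this manifold is

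$$\dot z_I=z_I\Big(i\nu_I+\sum_{I'}c_{II'}|z_{I'}|^2\Big)+O(|z|^4). \tag{16}$$

*The cubic coefficients.* We compute $c_{II'}$ as $\eta\to0$. Factor the adjugate of $1-F(i\nu_I)$ as $\mathbf e_I\mathbf l_I$, with factors continuous in $\eta$. Then $\Delta'(i\nu_I)=-\mathbf l_IF'(i\nu_I)\mathbf e_I$.

Insert the Taylor series of the centre manifold into (6), taking $\mathbf e_I$ as the coefficient of $z_I$ in $\mathbf u$. The coefficient of $z_Iz_{I'}$ in $\mathbf u$ is

$$\mathbf u_{II'}=\frac{1}{1+\delta_{II'}}\big(1-F(i\nu_I+i\nu_{I'})\big)^{-1}B(i\nu_I,i\nu_{I'})(\mathbf e_I,\mathbf e_{I'}).$$

The corresponding coefficient of $g$ is $(i\nu_I+i\nu_{I'}-\mathcal A)^{-1}\mathcal S\mathbf u_{II'}+O(1)$. The coefficients of $z_I\bar z_{I'}$ are $O(1)$, because $\Delta(i\nu_k-i\nu_{k'})\neq0$ at the base point for all $k,k'$.

Apply $\mathbf l_I\mathcal C(i\nu_I-\mathcal A)^{-1}$ to the equation for the monomial $z_I|z_{I'}|^2$. The unknown cubic coefficient of $g$ drops out, leaving

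$$\Delta'(i\nu_I)\,c_{II'}=\mathbf l_IB(i\nu_I+i\nu_{I'},-i\nu_{I'})(\mathbf u_{II'},\bar{\mathbf e}_{I'})+O(1). \tag{17}$$

Let $I=(k,l)$ and $I'=(k',m)$. Near each $ij\nu_k$, the function $\Delta$ is the product of its root factors and a nonvanishing function that is continuous in the parameters. Therefore

$$\Delta'(i\nu_I)\sim C_k\,\eta^nP_{kl},\qquad P_{kl}=(1+iy_{(k,l)})\prod_{l'\ne l}(y_{(k,l)}-y_{(k,l')}),$$

with $C_k\ne0$. If $k\ne k'$, rational independence of the $\nu_k$ gives $\mathbf u_{II'}=O(1)$, and so $c_{II'}=O(\eta^{-n})$. If $k=k'$, then

$$\Delta(i\nu_I+i\nu_{I'})\sim C_{klm}\,\eta^{N_2+2}\mu_{klm}^2,$$

where $C_{klm}\ne0$ is symmetric in $l,m$ and does not depend on the $\mu$'s. Moreover, the adjugate of $1-F(i\nu_I+i\nu_{I'})$ tends to a nonzero multiple of $\mathbf e_{2k}\mathbf l_{2k}$.

Put $\Upsilon=\eta^{-(n+N_2+2)}$. By (17), $c_{II'}/\Upsilon\to0$ for $k\neq k'$, and

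$$\frac{c_{(k,l)(k,m)}}{\Upsilon}\to\frac{t_{klm}}{P_{kl}},\qquad t_{klm}=t_{kml}=\frac{C'_{klm}K_kK_k'}{\mu_{klm}^2},$$

with $C'_{klm}\ne0$ independent of the $\mu$'s. By Lemma 5, $t_{klm}$ runs through a dense subset of $\mathbb C$ as $\mu_{klm}$ runs through the right half-plane.

For $l\ne m$ the ratio $P_{kl}/P_{km}$ is not real. Hence $t\mapsto(\operatorname{Re}(t/P_{kl}),\operatorname{Re}(t/P_{km}))$ maps $\mathbb C$ onto $\mathbb R^2$. We can therefore choose the $\mu$'s, and then $\eta$, so that $G'=\operatorname{Re}(c_{II'})/\Upsilon$ is as close as we wish to $\operatorname{diag}(G,\dots,G)$. Fix them so that $G'$ is invertible and the Lotka–Volterra system with matrix $G'$ and rates $r_{(k,l)}=r_l$ realizes $J$ copies of $X$.

*Unfolding.* Use Lemma 4 again to move each zero $i\nu_I$ to $i\nu_I+\epsilon r_I/2$. In the parameter-dependent version of (16), substitute $z_I=(\epsilon x_I/2\Upsilon)^{1/2}e^{i\theta_I}$. On compact subsets of the positive orthant this gives

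$$\dot x_I=\epsilon x_I\big(r_I+(G'x)_I\big)+O(\epsilon^{3/2}),\qquad \dot\theta_I=\nu_I+\epsilon(G''x)_I+O(\epsilon^{3/2}),$$

with a real matrix $G''$ and errors measured in $C^1$. The modified angles $\theta-G''G'^{-1}\log x$ have constant velocity, up to the same error.

In the time $\epsilon t$ we thus have the Lotka–Volterra system, a fast rigid rotation, and a $C^1$ error of order $\epsilon^{1/2}$. For small $\epsilon$, the uniformity statement of Section 5.4 yields the invariant manifold and (10).

*Admissibility.* All classes have $\Omega_*/4<q<9\Omega_*/4$, and $|Q|<2$ for small $D$. The connectivity fractions are $\alpha=|Q|q/\kappa$, with $P$ proportional to $Q/\alpha$. Hence $\max\alpha\le9\min\alpha$ and

$$\frac{\alpha\alpha'}{\langle\alpha\rangle}\le9\max\alpha\le\frac{81\,\Omega_*}{2\kappa}=\frac{54\sqrt{a^2-1}}{\kappa}\le1.\qquad\square$$

### 5.6 Proof of Theorem 2

Return to the original normalization, in which $Q$ is a probability measure and $q\le\kappa$. A compact invariant manifold consists of solutions that are bounded for all real times. By Section 3 they satisfy $|\rho_n|\le1$ and $|H|\le a+\kappa$. The constants below do not depend on $D$ or $Q$.

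From (3), each class satisfies $\frac d{dt}\|f\|^2\le-2D\|f\|_V^2+a+\kappa$. Hence

$$\|f\|^2\le C/D,\qquad \int_0^1\|f\|_V^2\,dt\le C/D^2. \tag{18}$$

Linearize along such a solution in the real Hilbert space $L^2(Q;\mathcal H)$:

$$\dot g=(L_{H(t)}-DT)g+q\big(\tfrac12uz+W(u,\bar u)f(t)\big),\qquad u=\int\langle g,z\rangle\,dQ .$$

Let $U(t,s)$ be the propagator with $u$ set to zero, so that $\|U(t,s)\|\le e^{-D(t-s)}$. By Duhamel's formula, the linearized time-one map is

$$U(1,0)+\mathcal K,\qquad \mathcal K=\mathcal I(1-\mathcal F)^{-1}\mathcal O .$$

We estimate the three factors of $\mathcal K$.

The operator $\mathcal I$ maps an input $u\in L^2(0,1)$ to the state that it produces at time $1$. By (18), $\|\mathcal I\|\le C/D$.

The Volterra operator $\mathcal F$ maps the input to the resulting change of $Z$. A class with phase density $p_s$ contributes to its kernel

$$q\int p_s(\phi)\operatorname{Im}(ue^{-i\phi})\,\partial_\phi\mathbb E\big[e^{i\phi_t}\mid\phi_s=\phi\big]\,d\phi .$$

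The noise is additive and the drift is $(a+\kappa)$-Lipschitz, so this has modulus at most $\kappa e^{(a+\kappa)(t-s)}|u|$. Thus $\|(1-\mathcal F)^{-1}\|\le C$.

The operator $\mathcal O$ maps $g$ to the function $t\mapsto\int\langle U(t,0)g,z\rangle\,dQ$. By (2) and $|\rho_n|\le1$, each time derivative of $H$ is bounded. The $k$-th derivative of $\langle U(t,0)g,z\rangle$ is therefore a combination, with bounded coefficients, of the first $k+1$ Fourier coefficients of $U(t,0)g$. So $\mathcal O$ maps into the Sobolev space of order $k$ on $(0,1)$, with norm at most $C_k$.

The singular values of $\mathcal K$ consequently satisfy $s_j\le C_kD^{-1}j^{-k}$. For $k\ge2$, the time-one map multiplies $m$-dimensional volumes by at most

$$\prod_{j=1}^m(e^{-D}+s_j)\le\exp\Big(-mD+\sum_{j\ge1}\log\big(1+eC_kD^{-1}j^{-k}\big)\Big)\le\exp\big(-mD+C_k'D^{-1/k}\big).$$

An invariant manifold of dimension $m$ is mapped onto itself, so this bound cannot be less than $1$. Hence $m\le C_k'D^{-1-1/k}$. Taking $k\ge\max(2,1/\varepsilon)$ completes the proof. $\square$

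## 6 Conclusion

Near the excitation threshold and at weak noise, network structure and noise play different roles in the mean-field dynamics of active rotators. The degree distribution can select any finite-dimensional dynamics, up to a small error and additional rotations, using degrees that differ by at most a factor of nine. The noise determines how many degrees of freedom can take part, namely $D^{-1+o(1)}$. These motions are macroscopic, since the past of the order parameter determines the state on the attractor.

The mechanism relies on many distinct degrees. In the self-sustained state, the common field converts degrees into firing frequencies. A broad background of frequencies stabilizes that state, and small resonant classes create the collective modes and set their interactions.

The construction is local. The attractors have small amplitude and slow modulation, and we have not estimated $a_*$, the required noise level or the size of the basins. Finite networks are known to follow (2) only on bounded time intervals as $N\to\infty$. It remains open whether similar control is possible far above threshold, and how much of it survives in the binary networks of [5].
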